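\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Dimension reduction and structured deformations do not commute]{Dimension reduction and relaxation to structured deformations do not commute}
\author{Claude}
\date{Autonomous unpublished manuscript}

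\begin{abstract}
Carita, Matias, Morandotti, and Owen derived two energies for a membrane with disarrangements by performing dimension reduction and relaxation to structured deformations in the two possible orders. They found that the two agree for one purely interfacial energy.
We represent both energies on all of $BV$, without coercivity or subadditivity assumptions, and we compare them.
Under the hypotheses of the original representation theorems they never coincide.
For every single-well material neither lies below the other, even near the reference state, and neither is lower semicontinuous.
For convex bulk densities we give a necessary and sufficient condition for equality.
We then compute the one-step limit with no constraint on the disarrangements. It is lower semicontinuous and depends on an additional measure.
Finally, we show that the conjectured minimality of the Matias--Santos relaxation fails in general, but holds for every purely interfacial energy.
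\end{abstract}

\keywords{Thin films, structured deformations, relaxation, cross-quasiconvexity}
\subjclass[2020]{49J45, 74K15, 74A60}
\maketitle
\tableofcontents

\section{Introduction}

A thin body that can slip and open at small scales calls for two modifications of three-dimensional elasticity.
The first is the passage to structured deformations (SD) \cite{DPO,CF,MMO}. Here a deformation is replaced by a pair $(g,G)$, and $\nabla g-G$ measures the submacroscopic slips and separations, or disarrangements.
The second is dimension reduction (DR) \cite{LDR95,BF,BFM}, which produces a deformation of the cross-section together with a director $d$.

Carita, Matias, Morandotti, and Owen \cite{CMMO} composed these operations in both orders:
\[
\cF_L\ \xleftarrow{\ \mathrm{SD}\ }\ \cF_{3d,2d}\ \xleftarrow{\ \mathrm{DR}\ }\ E_\eps\ \xrightarrow{\ \mathrm{SD}\ }\ \cF_{3d,SD}\ \xrightarrow{\ \mathrm{DR}\ }\ \cF_R .
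\]
For $g\in SBV$ they obtained integral representations of the doubly relaxed energies $\cF_L(g,G,d)$ and $\cF_R(g,G,d)$, which they call $\cF_{3d,2d,SD}$ and $\cF_{3d,SD,2d}$.
They showed that the two agree when the bulk density is zero and the interfacial density is $|\lambda\cdot\nu|$, and left the general comparison open.
They also conjectured that the simultaneous relaxation of Matias and Santos \cite{MS} lies below both, and they noted that all three procedures constrain the disarrangements \cite[Section 7]{CMMO}.

The SD relaxation itself has since been extended to measurable dependence on $x$ \cite{BMZ}, to measure-valued $G$ \cite{KKMZ}, and to cohesive energies \cite{DF}. We know of no later work that settles the comparison or the conjecture. This paper addresses both questions and also removes the constraints.

\subsection{Statement of the problem and results}
Let $\omega\subset\R^2$ be bounded and open, $I:=(-\frac12,\frac12)$, $\Omega:=\omega\times I$, and $1<p<\infty$.
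After rescaling $\Omega_\eps:=\omega\times\eps I$ to $\Omega$ and dividing by $\eps$, the energy of $u\in SBV(\Omega;\R^3)$ is
\[
E_\eps(u):=\int_\Omega W(\nabla_\eps u)\,dx+\int_{S(u)}h\Big([u],\Big(\nu_\alpha,\frac{\nu_3}\eps\Big)\Big)\,d\cH^2,
\qquad \nabla_\eps u:=\Big(\nabla_\alpha u\,\Big|\,\frac{\nabla_3u}{\eps}\Big).
\]
The index $\alpha$ selects the first two components or columns, $\nu=\nu(u)$ is the normal to the jump set $S(u)$, and $h$ is extended by positive $1$-homogeneity in $\nu$.

Let $\cC_p$ be the class of functions $f\geq0$ on a Euclidean space for which $(1+f)^{1/p}$ is globally Lipschitz. We assume throughout:
\begin{itemize}
\item[$(A_1)$] $W\colon\R^{3\times3}\to[0,\infty)$ belongs to $\cC_p$.
\item[$(A_2)$] $h\colon\R^3\times\mathbb S^2\to[0,\infty)$ is Borel and positively $1$-homogeneous in $\lambda$, and $h(-\lambda,-\nu)=h(\lambda,\nu)\leq C|\lambda|$.
\end{itemize}

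\begin{remark}
We write $(H)$ for the hypotheses of \cite{CMMO}. They require
\[
W(F)\geq |F|^p/C,\qquad |W(F)-W(F')|\leq C|F-F'|(1+|F|^{p-1}+|F'|^{p-1}),
\]
and, in addition to $(A_2)$, that $h$ be continuous, subadditive in $\lambda$, and at least $|\lambda|/C$. (The symmetry in $(A_2)$ is implicit there, since it is needed to define the energy.)
These conditions give $|\nabla W|\leq C(1+W)^{1-1/p}$, hence $(A_1)$.
Our assumptions also cover every Lipschitz $W\geq0$, and in particular the example of \cite{CMMO}, which violates $(H)$.
\end{remark}

The results depend on $h$ only through four sublinear functions. With all sums finite, set
\begin{align*}
\Phi(X)&:=\inf\Big\{\sum_i h(\lambda_i,\nu_i):\ \sum_i\lambda_i\otimes\nu_i=X\Big\},&& X\in\R^{3\times3},\\
\Phi_L(M)&:=\inf\Big\{\sum_i h(\lambda_i,(\eta_i,0)):\ \sum_i\lambda_i\otimes\eta_i=M\Big\},&& M\in\R^{3\times2},
\end{align*}
and $\Phi_R(M):=\Phi(M|0)$, $\Phi_0(M):=\inf_{c\in\R^3}\Phi(M|c)$. Then $0\leq\Phi_0\leq\Phi_R\leq\Phi_L$.

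For a function $f(A,z,\theta)$ with $A\in\R^{3\times N}$, and for $Q:=I^N$, define the cross-quasiconvex envelope
\begin{equation}\label{Q}
\begin{split}
\cQ_zf(A,z,\theta):=\inf\Big\{&\int_Qf(A+\nabla\varphi,z+\zeta,\theta)\,dx:\\
&\varphi\in W^{1,1}_0(Q;\R^3),\ \zeta\in L^1(Q),\ \int_Q\zeta\,dx=0\Big\}.
\end{split}
\end{equation}
Thus the first variable oscillates as a gradient, the variables in the subscript oscillate freely, and the others are frozen.

From now on $g\in BV(\omega;\R^3)$, $G\in L^p(\omega;\R^{3\times2})$, and $d\in L^p(\omega;\R^3)$. For $G\notin L^p$ there are no admissible sequences. The functionals are defined in Sections \ref{left}, \ref{right}, and \ref{one}.

\medskip
\paragraph{\textbf{The two paths}}
Put
\begin{equation}\label{densL}
\begin{gathered}
\widehat W(A,d):=\inf_{B\in\R^{3\times2}}\{W(B|d)+\Phi_L(A-B)\},\qquad W_{2d}:=\cQ_d\widehat W,\\
W_L(A,B,d):=\cQ_B\big[W_{2d}(B,d)+\Phi_L(A-B)\big],
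\end{gathered}
\end{equation}
and, with $N=3$ in the first formula,
\begin{equation}\label{densR}
\begin{gathered}
H(X,F):=\cQ_F\big[W(F)+\Phi(X-F)\big],\\
W_{SD}(A,B,d):=H\big((A|d),(B|d)\big),\qquad W_R:=\cQ_dW_{SD}.
\end{gathered}
\end{equation}

\begin{theorem*}[Theorems \ref{TL} and \ref{TR}]
For every $g\in BV(\omega;\R^3)$,
\begin{align*}
\cF_L(g,G,d)&=\int_\omega W_L(\nabla g,G,d)\,dx+\int_\omega\Phi_L(D^sg),\\
\cF_R(g,G,d)&=\int_\omega W_R(\nabla g,G,d)\,dx+\int_\omega\Phi_R(D^sg).
\end{align*}
\end{theorem*}

\paragraph{\textbf{Comparison}}
The following condition says that in-plane slip is never cheaper than elastic strain:
\begin{equation}\label{Y}
W(B+M|d)\leq W(B|d)+\Phi_L(M)\qquad\text{for all }B,M,d.
\end{equation}
We call $(W,h)$ a \emph{single-well material} if, for some $c_0>0$,
\begin{equation}\label{SW}
W^{-1}(0)=SO(3),\qquad W(F)\geq c_0|F|-C,\qquad h(\lambda,\nu)\geq c_0|\lambda||\nu|.
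\end{equation}
An example is $W=\dist^p(\cdot,SO(3))$ with $h=|\lambda||\nu|$. It satisfies $(H)$ after a constant is added to $W$, which shifts all the energies by the same amount.

\begin{theorem*}[Theorems \ref{Tcomp} and \ref{Twell}]
Under $(H)$ one always has $\cF_L\neq\cF_R$.
For convex $W$, one has $\cF_L=\cF_R$ if and only if $\Phi_L=\Phi_R$ and \eqref{Y} holds.
For a single-well material, $W_L-W_R$ takes both signs in every neighbourhood of the reference state, and neither $\cF_L$ nor $\cF_R$ is lower semicontinuous.
\end{theorem*}

The paths can differ even when $W=0$. In that case, if $h$ is a product of norms, the optimal bound on $\cF_L/\cF_R$ is $4/3$ (Proposition \ref{P43}).

\medskip
\paragraph{\textbf{One-step limits}}
If jumps of every orientation are allowed, the transverse disarrangements converge to a measure $m$ on $\omega$. Put
\begin{equation}\label{densS}
W_*(A,c,F):=\cQ_{(c,F)}\big[W(F)+\Phi(A-F_\alpha|c)\big].
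\end{equation}

\begin{theorem*}[Theorems \ref{Tstar} and \ref{TMS}]
The unconstrained one-step limit is the lower semicontinuous functional
\[
\cF_*(g,m,G,d)=\int_\omega W_*(\nabla g,m^a,(G|d))\,dx+\int_\omega\Phi(D^sg|m^s).
\]
The Matias--Santos relaxation of $E_\eps$ is $\cI=\int_\omega W(G|d)\,dx+\int_\omega\Phi_0(Dg-G)$.
The inequality $\cI\leq\min\{\cF_L,\cF_R\}$ fails under $(H)$ and for every single-well material. It holds when $W=0$.
\end{theorem*}

\begin{remark}
Several ingredients come from earlier work.
The envelope $\Phi$ is the one by which \v Silhav\'y \cite{S} described the SD relaxation of purely interfacial energies, generalizing \cite{OP,BMMO}.
Cross-quasiconvexity comes from \cite{FKP,LDR00}. It appears for membranes in \cite{BFM,BFM1}, on $BV\times L^p$ in \cite{CZ}, and for structured deformations in \cite{KKMZ}.
Infimal convolutions of bulk and surface densities, as in $\widehat W$, are classical; see \cite{BBBF}.
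Measure-valued directors were obtained for Sobolev energies of linear growth in \cite{BZZ}.
We use these ideas to express all the procedures in the same terms, which is what makes the comparison possible.
\end{remark}

Section \ref{prel} contains four lemmas from which the representation results follow. Sections \ref{left} and \ref{right} treat the two paths, and Section \ref{comp} compares them. Section \ref{one} is devoted to the one-step limits, and Section \ref{concl} to concluding comments.

\section{Preliminaries}\label{prel}

\subsection{Notation}
In this section $U\subset\R^N$ is bounded and open, with $N\in\{2,3\}$.
\begin{itemize}
\item[-] Integrable functions are identified with measures. The density and the singular part of a finite measure $\sigma$ with respect to Lebesgue measure are $\sigma^a$ and $\sigma^s$.
\item[-] \emph{Sublinear} means finite, nonnegative, convex, and positively $1$-homogeneous. Such a function $\Psi$ is Lipschitz, and $\Psi(\sigma):=\Psi(d\sigma/d|\sigma|)|\sigma|$.
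\item[-] $f^{**}$ is the convex envelope of $f$, and $\av z$ is the integral of $z$ over its last variable $t\in I$.
\item[-] A \emph{step function} is constant on finitely many disjoint cubes compactly contained in $U$, and zero elsewhere.
\item[-] $\eps_n\to0^+$ is an arbitrary sequence. To \emph{slow down} a sequence $(a_n)$ is to replace it by $(a_{j(n)})$, where $j(n)\to\infty$ slowly, while leaving $\eps_n$ unchanged.
\end{itemize}
All our upper bounds hold for upper limits, so no subsequence of $(\eps_n)$ has to be extracted.

\subsection{$BV$ functions}
We refer to \cite{AFP} for the general theory. Let $BV_0(U)$ be the closure, in the $BV$ norm, of the compactly supported elements of $BV(U;\R^3)$. By density,
\begin{equation}\label{zero}
D_3w(\omega'\times I)=0\qquad\text{for $w\in BV_0(\Omega)$ and Borel sets $\omega'\subset\omega$.}
\end{equation}
The first lemma is a form of the usual smooth approximation in $BV$. The measure $m$ in it is needed only in Section \ref{one} and may be omitted.

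\begin{lemma}\label{smooth}
Let $u\in BV(U;\R^3)$ and $Z\in L^1(U;\R^{3\times N})$. Let $m$ be a finite vector measure, $\Psi$ sublinear, and $\delta>0$. There are $v\in C^\infty\cap W^{1,1}(U;\R^3)$ and $c\in L^1(U)$ such that $v-u\in BV_0(U)$, $\|v-u\|_1\leq\delta$, and
\[
\int_U\Psi(\nabla v-Z,c)\,dx\leq\int_U\Psi(Du-Z,m)+\delta .
\]
Moreover, $\|c\|_1\leq|m|(U)$ and $|\int\phi\,d(c-m)|\leq\delta\|\nabla\phi\|_\infty$ for all $\phi\in C^1_c(U)$.
\end{lemma}

\begin{proof}
Let $(\chi_j)_{j\geq1}\subset C_c^\infty(U)$ be a locally finite partition of unity, and set $T\sigma:=\sum_j\rho_j*(\chi_j\sigma)$. Given $\delta'>0$, choose the mollifiers $\rho_j$ with radii below $\delta'$, so that the supports remain compact in $U$ and locally finite, and so that
\[
\|\rho_j*y-y\|_1\leq2^{-j}\delta'\qquad\text{for }y=\chi_ju,\ \chi_jZ,\ u\otimes\nabla\chi_j .
\]
Put $v:=Tu$ and $c:=Tm$. Since $\sum_j\nabla\chi_j=0$, we have $\|\nabla v-Z-T(Du-Z)\|_1\leq2\delta'$. Sublinearity and Jensen's inequality give $\int_U\Psi(T\sigma)\leq\int_U\Psi(\sigma)$. All the estimates follow for small $\delta'$.

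Finally, $v-u=\sum_j(\rho_j*(\chi_ju)-\chi_ju)$. The $j$-th term has compact support and $BV$ norm at most $2\int\chi_j\,d|Du|+2^{1-j}\delta'$, so the series converges in $BV$.
\end{proof}

For $Z=\nabla u$ the estimate reads $\int_U\Psi(\nabla v-\nabla u)\,dx\leq\int_U\Psi(D^su)+\delta$. When this is applied to a sequence $(u_n)$ with $\delta=1/n$, we call the resulting sequence $(v_n)$ a \emph{$\Psi$-smoothing} of $(u_n)$.

Let $k$ satisfy $(A_2)$ on $\R^3\times\mathbb S^{N-1}$, and define $\Psi_k$ from $k$ as $\Phi$ was defined from $h$. Then $\Psi_k$ is the largest sublinear function with $\Psi_k(\lambda\otimes\nu)\leq k(\lambda,\nu)$. The next lemma combines the staircases of \cite{CF,S} with the series argument behind Alberti's theorem \cite{AL}.

\begin{lemma}\label{stair}
Let $u\in BV(U;\R^3)$, $Z\in L^1(U;\R^{3\times N})$, and $\delta>0$. There is $y\in SBV(U;\R^3)$ such that $\nabla y=Z$, $y-u\in BV_0(U)$, $\|y-u\|_1\leq\delta$, and
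\[
\int_{S(y)}k([y],\nu(y))\,d\cH^{N-1}\leq\int_U\Psi_k(Du-Z)+\delta .
\]
\end{lemma}

\begin{proof}
It suffices to obtain the estimates with $C\delta$ in place of $\delta$. By Lemma \ref{smooth} we may assume that $u\in C^\infty\cap W^{1,1}$.

Write $M:=\nabla u-Z$ as a series $\sum_{i\geq0}M^i$ of step functions with $\sum_{i\geq1}\|M^i\|_1\leq\delta$. Decompose the values of $M^0$ almost optimally for $\Psi_k$, and those of the other $M^i$ by columns. This yields cubes $Q_j\Subset U$, vectors $\lambda_j\neq0$, and unit vectors $\nu_j$ such that $\sum_j|\lambda_j||Q_j|<\infty$ and
\[
M=\sum_j\lambda_j\otimes\nu_j\,1_{Q_j},\qquad \sum_jk(\lambda_j,\nu_j)|Q_j|\leq\int_U\Psi_k(M)\,dx+C\delta .
\]
Choose $s_j>0$ with $s_j|\lambda_j|(|Q_j|+\cH^{N-1}(\partial Q_j))\leq2^{-j}\delta$. With $\{\cdot\}$ denoting the fractional part, set
\[
w_j(x):=-s_j\Big\{\frac{x\cdot\nu_j-a_j}{s_j}\Big\}\lambda_j1_{Q_j}(x),\qquad \Pi_j:=\{x\in Q_j: x\cdot\nu_j\in a_j+s_j\mathbb Z\}.
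\]
We choose the numbers $a_j$ successively, each outside a countable set, so that $\Pi_j$ meets the earlier $\Pi_i$ and all the $\partial Q_i$ in $\cH^{N-1}$-null sets. Then
\[
Dw_j=-\lambda_j\otimes\nu_j1_{Q_j}+s_j\lambda_j\otimes\nu_j\,\cH^{N-1}|_{\Pi_j}+\beta_j,
\]
where $\beta_j$ is carried by $\partial Q_j$ and has mass at most $2^{-j}\delta$. Since $Dw_j(U)=0$, we get
\[
|\lambda_j|\,\big|s_j\cH^{N-1}(\Pi_j)-|Q_j|\big|\leq2^{-j}\delta .
\]
Hence $w:=\sum_jw_j$ converges in $BV$. It belongs to $SBV\cap BV_0$, with $\nabla w=-M$ and $\|w\|_1\leq\delta$.
Its jump on $\Pi_j$ is $s_j\lambda_j$, and its remaining jumps have total mass at most $\delta$. So its surface energy is at most $\sum_jk(\lambda_j,\nu_j)|Q_j|+C\delta$. Take $y:=u+w$.
\end{proof}

\subsection{Envelopes and relaxation}
The class $\cC_p$ contains the nonnegative Lipschitz functions. It is stable under sums, affine substitutions, and infima of families with a common constant. For $f\in\cC_p$ and $\delta>0$,
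\begin{equation}\label{pert}
f(y)\leq(1+\delta)f(y')+\delta+C_\delta|y-y'|^p .
\end{equation}
In particular, perturbations that tend to zero in $L^p$ do not affect limits of integrals of $f$.

We call $f(A,z,\theta)$ \emph{admissible} if $f\in\cC_p$ and $f$ is Lipschitz in $A$, uniformly in $(z,\theta)$. For such $f$ the infimum in \eqref{Q} may be restricted to $\varphi\in C_c^\infty$ and $\zeta\in L^\infty$. For $\varphi$ this follows by density. For $\zeta$, pass to $\zeta1_{\{|\zeta|\leq j\}}$ by dominated convergence and correct the mean using \eqref{pert}.

Since $(1+\int_Qf)^{1/p}=\|(1+f)^{1/p}\|_{L^p(Q)}$, Minkowski's inequality shows that $\cQ_zf$ is again admissible. Also $\cQ_zf\leq f$, and by Jensen's inequality $\cQ_zf$ lies above every minorant of $f$ that is convex in $(A,z)$.

\begin{lemma}\label{upper}
Let $f$ be admissible.
\begin{itemize}
\item[(i)] Let $\xi\in L^1(U)$, $z,\theta\in L^p(U)$, and $\delta>0$. Components of $z$ in which $f$ is uniformly Lipschitz need only be in $L^1$. There are $\varphi_n\in C_c^\infty(U;\R^3)$ tending uniformly to $0$, and $\zeta_n\wsto0$ in $L^\infty(U)$ with zero mean, such that for all $n$
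\[
\int_Uf(\xi+\nabla\varphi_n,z+\zeta_n,\theta)\,dx\leq\int_U\cQ_zf(\xi,z,\theta)\,dx+\delta .
\]
\item[(ii)] $\cQ_z\cQ_zf=\cQ_zf$. Moreover, $\cQ_zf(\cdot,\cdot,\theta)$ is convex on every segment whose endpoints $(A^0,z^0)$, $(A^1,z^1)$ satisfy $\operatorname{rank}(A^1-A^0)\leq1$. In particular it is convex in $z$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose first that $(\xi,z,\theta)$ is a step function. After adding cubes on which it vanishes, its cubes fill $U$ up to a set of arbitrarily small measure. For each cube choose an almost optimal pair in $C_c^\infty\times L^\infty$. Divide the cube into $n^N$ equal cubes and place a rescaled copy of the pair in each. This proves the claim for step functions.

In general, approximate the data by step functions, in $L^1$ for the Lipschitz variables and in $L^p$ for the others. Apply \eqref{pert} with a parameter $\delta'$ to both $f$ and $\cQ_zf$. The left-hand side is then at most $(1+\delta')^2\int_U\cQ_zf(\xi,z,\theta)\,dx+C\delta'$, plus a term independent of $n$ that vanishes with the approximation error. Choose $\delta'$ first and then the step functions.

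(ii) The first assertion follows from (i) with $U=Q$ and data $(A+\nabla\varphi,z+\zeta,\theta)$.
For the second, let $A^1-A^0=a\otimes\eta$ and $\tau\in(0,1)$, and let $s$ be a periodic sawtooth with slopes $-\tau$ and $1-\tau$. Test $\cQ_z\cQ_zf$ at $(1-\tau)(A^0,z^0)+\tau(A^1,z^1)$ as follows. For $\varphi$ take $n^{-1}s(nx\cdot\eta)a$, cut off in a boundary layer of width $1/n$. For $\zeta$ take $s'(nx\cdot\eta)(z^1-z^0)$ minus its mean. Then let $n\to\infty$.
\end{proof}

The lower bound is a version of the blow-up method \cite{FM}. It needs no bound on the gradients.

\begin{lemma}\label{lower}
Let $f$ be admissible, with $f\geq\Psi$ for a sublinear function $\Psi(A,z,\theta)$. Let $u\in BV(U;\R^3)$, $\theta\in L^p(U)$, and let $\sigma$ be a finite vector measure on $U$. Suppose that $v_n\in C^\infty\cap W^{1,1}(U\times I;\R^3)$ and $z_n\in L^1(U\times I)$ satisfy $v_n\to u$ in $L^1(U\times I)$ and $\av{z_n}\to\sigma$ in distributions. Then
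\[
\liminf_n\int_{U\times I}f(\nabla_xv_n,z_n,\theta)\,dx\,dt\geq\int_U\cQ_zf(\nabla u,\sigma^a,\theta)\,dx+\int_U\Psi(D^su,\sigma^s,0).
\]
\end{lemma}

\begin{proof}
We may assume that the lower limit is a finite limit and that $\av{f(\nabla_xv_n,z_n,\theta)}\wsto\mu$ as measures on $U$. It suffices to bound $\mu^s$ and $\mu^a$ from below.

\emph{Step 1 (singular part).} For every linear $\ell\leq\Psi$, passing to the limit in distributions gives $\ell(Du,\sigma,\theta)\leq\mu$. Since $\Psi$ is the supremum of countably many such $\ell$, we get $\Psi(Du,\sigma,\theta)\leq\mu$. Hence $\mu^s\geq\Psi(D^su,\sigma^s,0)$.

\emph{Step 2 (bulk part).} Almost every $x_0\in U$ is a Lebesgue point of $\mu^a$ and $\sigma^a$, a $p$-Lebesgue point of $\theta$, and a point of zero density for $\mu^s$ and $|\sigma^s|$. By \cite[Theorem 3.83]{AFP} we may also assume that $r^{-N-1}\int_{B_r(x_0)}|u-a|\,dx\to0$ for an affine map $a$ with gradient $A:=\nabla u(x_0)$. Put $\theta_0:=\theta(x_0)$.

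For a ball $D\Subset U$, a smooth map $v$ on $U$, and $z\in L^1(D)$, we claim that
\begin{equation}\label{ball}
|D|\,\cQ_zf\Big(A,\frac1{|D|}\int_Dz\,dx,\theta_0\Big)\leq\int_Df(\nabla v,z,\theta_0)\,dx+C\int_{\partial D}|v-a|\,d\cH^{N-1}.
\end{equation}
Indeed, fill $Q$ up to a null set with disjoint rescaled copies of $D$. This shows that the left-hand side is at most $\int_Df(A+\nabla\varphi,z,\theta_0)\,dx$ for every $\varphi\in W_0^{1,1}(D;\R^3)$. Take $\varphi=\min\{1,j\dist(\cdot,\partial D)\}(v-a)$, use the Lipschitz bound in $A$, and let $j\to\infty$.

Let $\rho_r$ be the standard mollifier of radius $r$ centred at $x_0$. Apply \eqref{ball} to $v_n(\cdot,t)$ and $z_n(\cdot,t)$ on the balls $D_s:=\{\rho_r>s\}$, and integrate in $s>0$ and $t\in I$. The measure $|D_s|\,ds\,dt$ has mass one, so convexity in $z$ and the coarea formula give
\[
\cQ_zf\Big(A,\int\rho_r\av{z_n}\,dx,\theta_0\Big)\leq\int_{U\times I}\big(\rho_rf(\nabla_xv_n,z_n,\theta_0)+C|\nabla\rho_r||v_n-a|\big)\,dx\,dt .
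\]
Use \eqref{pert} and let $n\to\infty$:
\begin{align*}
\cQ_zf\Big(A,\int\rho_r\,d\sigma,\theta_0\Big)\leq{}&(1+\delta)\int\rho_r\,d\mu+\delta\\
&+C_\delta\int\rho_r|\theta-\theta_0|^p\,dx+C\int|\nabla\rho_r||u-a|\,dx .
\end{align*}
Letting $r\to0$ and then $\delta\to0$ yields $\cQ_zf(A,\sigma^a(x_0),\theta_0)\leq\mu^a(x_0)$.
\end{proof}

\section{The left-hand path}\label{left}

\subsection{Dimension reduction}
Let $\cF_{3d,2d}(g,d)$ be the infimum of $\liminf_nE_{\eps_n}(u_n)$ over all $u_n\in SBV(\Omega;\R^3)$ such that
\begin{equation}\label{DRconv}
u_n\to g\text{ in }L^1(\Omega),\qquad \eps_n^{-1}\av{\nabla_3u_n}\wto d\text{ in }L^p(\omega),\qquad\nu_3(u_n)=0,
\end{equation}
and $\sup_n\|\nabla_\alpha u_n\|_p<\infty$. Under $(H)$ the last condition follows from a bound on the energy, so this is the functional of \cite{CMMO}. For noncoercive $W$ it is the convention of \cite{CF}.

\begin{theorem}\label{T2d}
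One has
\[
\cF_{3d,2d}(g,d)=\int_\omega W_{2d}(\nabla g,d)\,dx+\int_\omega\Phi_L(D^sg).
\]
\end{theorem}

\begin{proof}
Put $f(A,F):=W(F)+\Phi_L(A-F_\alpha)$. Both $f$ and $\widehat W$ are admissible.

\emph{Step 1 (upper bound).} Let $(B^i)$ be dense in $\R^{3\times2}$, and set $\widehat W_j(A,d):=\min_{i\leq j}f(A,(B^i|d))$. Then $\widehat W_j\downarrow\widehat W$. Exchanging two infima gives $\cQ_d\widehat W_j\downarrow W_{2d}$.

Fix $j$ and $\delta>0$, and apply Lemma \ref{upper} to $\widehat W_j$. We obtain $\varphi_n\to0$, $z_n\wto d$ in $L^p$, and measurable maps $G_n\colon\omega\to\{B^1,\dots,B^j\}$ with
\[
\int_\omega f(\nabla g+\nabla\varphi_n,(G_n|z_n))\,dx\leq\int_\omega\cQ_d\widehat W_j(\nabla g,d)\,dx+\delta .
\]
Apply Lemma \ref{stair} with $k(\lambda,\eta)=h(\lambda,(\eta,0))$, $u=g+\varphi_n$, $Z=G_n$, and error $1/n$. This gives $y_n\to g$ with $\nabla y_n=G_n$.

Choose $b_n\in C_c^\infty(\omega;\R^3)$ with $\|b_n-z_n\|_p\to0$, and slow down so that $\eps_n\|b_n\|_{C^1}\to0$. Then $u_n:=y_n+\eps_nx_3b_n$ is a competitor, and $\nabla_{\eps_n}u_n-(G_n|z_n)\to0$ in $L^p$. Therefore
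\[
\limsup_nE_{\eps_n}(u_n)\leq\int_\omega\cQ_d\widehat W_j(\nabla g,d)\,dx+\int_\omega\Phi_L(D^sg)+\delta .
\]
Let $\delta\to0$ and $j\to\infty$, using dominated convergence.

\emph{Step 2 (lower bound).} Take a competitor $(u_n)$. Pass to a subsequence that realizes the lower limit and satisfies $\av{\nabla_\alpha u_n}\wto G'$ in $L^p$. Since $\nu_3(u_n)=0$, the surface energy is at least $\int_\Omega\Phi_L(D^s_\alpha u_n)$. Hence a smoothing $(v_n)$ for $X\mapsto\Phi_L(X_\alpha)$ satisfies
\[
\int_\Omega f(\nabla_\alpha v_n,\nabla_{\eps_n}u_n)\,dx\leq E_{\eps_n}(u_n)+1/n .
\]
Apply Lemma \ref{lower} with $\Psi(A,F)=\Phi_L(A-F_\alpha)$. Since $f(A,F)\geq\widehat W(A,F_3)$, we have $\cQ_Ff(\nabla g,(G'|d))\geq W_{2d}(\nabla g,d)$, and the bound follows.
\end{proof}

\subsection{Structured deformations}
We need the following variant of the Choksi--Fonseca theorem \cite{CF}; related versions are in \cite{BMZ,KKMZ}.

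\begin{proposition}\label{PSD}
Let $V(B,\theta)$ belong to $\cC_p$, and let $k$ satisfy $(A_2)$ in dimension $N$. Let $u\in BV(U;\R^3)$ and $Z,\theta\in L^p(U)$. The infimum of
\[
\liminf_n\Big(\int_UV(\nabla u_n,\theta)\,dx+\int_{S(u_n)}k([u_n],\nu(u_n))\,d\cH^{N-1}\Big)
\]
over all $u_n\in SBV(U;\R^3)$ with $u_n\to u$ in $L^1$ and $\nabla u_n\wto Z$ in $L^p$ equals
\[
\int_U\cQ_Bf(\nabla u,Z,\theta)\,dx+\int_U\Psi_k(D^su),\qquad f(A,B,\theta):=V(B,\theta)+\Psi_k(A-B).
\]
\end{proposition}

\begin{proof}
For the upper bound, take $(\varphi_n,\zeta_n)$ from Lemma \ref{upper} with data $(\nabla u,Z,\theta)$. Then apply Lemma \ref{stair} to $u+\varphi_n$ and $Z+\zeta_n$, with error $1/n$.

For the lower bound, let $(v_n)$ be a $\Psi_k$-smoothing of a competitor $(u_n)$. The energy of $u_n$ is at least $\int_Uf(\nabla v_n,\nabla u_n,\theta)\,dx-1/n$. Apply Lemma \ref{lower} to these functions, regarded as independent of $t$, with $\Psi=\Psi_k(A-B)$.
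\end{proof}

Let $\cF_L(g,G,d)$ be the infimum of $\liminf_n\cF_{3d,2d}(u_n,d)$ over all $u_n\in SBV(\omega;\R^3)$ with $u_n\to g$ in $L^1$ and $\nabla u_n\wto G$ in $L^p$.

\begin{theorem}\label{TL}
One has
\[
\cF_L(g,G,d)=\int_\omega W_L(\nabla g,G,d)\,dx+\int_\omega\Phi_L(D^sg).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{T2d} we may apply Proposition \ref{PSD} with $V=W_{2d}$, $\theta=d$, and $k(\lambda,\eta)=\Phi_L(\lambda\otimes\eta)$. Here $\Psi_k\geq\Phi_L$ by sublinearity, and $\Psi_k\leq\Phi_L$ because $k(\lambda,\eta)\leq h(\lambda,(\eta,0))$.
\end{proof}

\section{The right-hand path}\label{right}

\subsection{Structured deformations}
For $u\in SBV(\Omega;\R^3)$, let $\cF^\eps_{3d,SD}(u,G)$ be the infimum of $\liminf_jE_\eps(u_j)$ over all $u_j\in SBV(\Omega;\R^3)$ with $u_j\to u$ in $L^1$ and $\nabla u_j\wto(G|\nabla_3u)$ in $L^p$. It is $+\infty$ unless $\nabla_3u\in L^p$. In that case, Proposition \ref{PSD} on $\Omega_\eps$ gives, after rescaling,
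\begin{equation}\label{F3SD}
\cF^\eps_{3d,SD}(u,G)=\int_\Omega W_{SD}\Big(\nabla_\alpha u,G,\frac{\nabla_3u}\eps\Big)dx+\int_\Omega\Phi\Big(D^s_\alpha u\,\Big|\,\frac{D^s_3u}\eps\Big).
\end{equation}
The function $W_{SD}$ is admissible. Subadditivity of $\Phi$ and Jensen's inequality give
\begin{gather}
W_{SD}(A+M,B,d)\leq W_{SD}(A,B,d)+\Phi_R(M),\label{SD1}\\
W^{**}(B|d)+\Phi_R(A-B)\leq W_{SD}(A,B,d)\leq W(B|d)+\Phi_R(A-B).\label{SD2}
\end{gather}
Changing $d$ changes $(A|d)$ by a matrix of rank at most one. Hence, by Lemma \ref{upper}(ii) applied to $H$,
\begin{equation}\label{SD3}
(B,d)\mapsto W_{SD}(A,B,d)\quad\text{is convex.}
\end{equation}

\subsection{Dimension reduction}
Let $\cF_R(g,G,d)$ be the infimum of $\liminf_n\cF^{\eps_n}_{3d,SD}(u_n,G)$ over all $u_n\in SBV(\Omega;\R^3)$ satisfying \eqref{DRconv}.

\begin{theorem}\label{TR}
One has
\[
\cF_R(g,G,d)=\int_\omega W_R(\nabla g,G,d)\,dx+\int_\omega\Phi_R(D^sg).
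\]
\end{theorem}

\begin{proof}
\emph{Step 1 (upper bound).} Apply Lemma \ref{upper} to $W_{SD}$ with $\xi=\nabla g$, $z=d$, and $\theta=G$. Let $(v_n)$ be a $\Phi_R$-smoothing of $(g+\varphi_n)$. By \eqref{SD1},
\[
\int_\omega W_{SD}(\nabla v_n,G,d+\zeta_n)\,dx\leq\int_\omega W_R(\nabla g,G,d)\,dx+\int_\omega\Phi_R(D^sg)+\delta+\frac1n .
\]
Choose $b_n\in C_c^\infty(\omega;\R^3)$ with $\|b_n-d-\zeta_n\|_p\to0$, and slow down so that $\eps_n\|b_n\|_{C^1}\to0$. The maps $u_n:=v_n+\eps_nx_3b_n$ have no jumps and satisfy \eqref{DRconv}. We conclude by \eqref{F3SD} and \eqref{pert}.

\emph{Step 2 (lower bound).} For a competitor $(u_n)$ the last term of \eqref{F3SD} equals $\int_\Omega\Phi_R(D^s_\alpha u_n)$. By \eqref{SD1}, a smoothing $(v_n)$ for $X\mapsto\Phi_R(X_\alpha)$ satisfies
\[
\int_\Omega W_{SD}(\nabla_\alpha v_n,G,\eps_n^{-1}\nabla_3u_n)\,dx\leq\cF^{\eps_n}_{3d,SD}(u_n,G)+1/n .
\]
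Apply Lemma \ref{lower} with $\theta=G$ and $\Psi=\Phi_R(A-B)$, as \eqref{SD2} allows.
\end{proof}

\begin{remark}
On a cube, fix boundary values and a field $Z$. By Lemmas \ref{smooth} and \ref{stair}, the infimum of the surface energy over $SBV$ maps with approximate gradient $Z$ equals the infimum of $\int\Psi_k(\nabla v-Z)\,dx$ over $v\in W^{1,1}$. This converts the bulk cell formulas of \cite{CMMO} into \eqref{densL} and \eqref{densR}. By Jensen's inequality it also solves the surface cell problems: the doubly relaxed interfacial densities are $\Phi_L(\lambda\otimes\eta)$ and $\Phi_R(\lambda\otimes\eta)$.
\end{remark}

\section{Comparison of the two paths}\label{comp}

An inequality between functionals is meant to hold for all $(g,G,d)$. Taking $g$ affine and $G,d$ constant shows that it implies the same inequality between the bulk densities.

From \eqref{densL} we have
\begin{equation}\label{bL}
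[W_{2d}(\cdot,d)]^{**}(B)\leq W_L(A,B,d)-\Phi_L(A-B)\leq W_{2d}(B,d)\leq\widehat W(B,d)\leq W(B|d).
\end{equation}
The inequality $W_{2d}(A,d)\leq W_{2d}(B,d)+\Phi_L(A-B)$ is inherited from $\widehat W$. Together with $\cQ_dW_{2d}=W_{2d}$, it gives $W_L(A,B,d)\geq W_{2d}(A,d)$. Therefore
\begin{equation}\label{diag}
W_L(A,A,d)=W_{2d}(A,d).
\end{equation}
By \eqref{SD2} and \eqref{SD3}, for every convex combination $(B|d)=\sum_i\tau_iF^i$,
\begin{equation}\label{bR}
W^{**}(B|d)+\Phi_R(A-B)\leq W_R(A,B,d)\leq\sum_i\tau_i\big(W(F^i)+\Phi_R(A-F^i_\alpha)\big).
\end{equation}

\begin{theorem}\label{Tcomp}
\begin{itemize}
\item[(i)] Under $(H)$, for every $d$ one has $W_L(B,B,d)=O(|B|)$ as $|B|\to\infty$, whereas $W_R(B,B,d)\geq|B|^p/C$. In particular $\cF_L\neq\cF_R$.
\item[(ii)] If $\cF_L\leq\cF_R$, then $\Phi_L=\Phi_R$.
\item[(iii)] If $W$ is convex, then
\begin{align*}
\cF_L(g,G,d)&=\int_\omega\widehat W(G,d)\,dx+\int_\omega\Phi_L(Dg-G),\\
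\cF_R(g,G,d)&=\int_\omega W(G|d)\,dx+\int_\omega\Phi_R(Dg-G).
\end{align*}
In this case $\cF_L\leq\cF_R$ if and only if $\Phi_L=\Phi_R$, and $\cF_R\leq\cF_L$ if and only if \eqref{Y} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{bL}, $W_L(B,B,d)\leq\widehat W(B,d)\leq W(0|d)+\Phi_L(B)$. By \eqref{bR}, $W_R(B,B,d)\geq W^{**}(B|d)\geq|B|^p/C$.

(ii) We have $t\Phi_L(M)\leq W_L(tM,0,0)\leq W_R(tM,0,0)\leq W(0)+t\Phi_R(M)$. Let $t\to\infty$.

(iii) The function $\widehat W$ is convex, being a partial infimum of a convex function. So $W_{2d}=\widehat W$, and the formulas follow from \eqref{bL} and \eqref{bR}. The first equivalence follows from (ii) and $\widehat W\leq W$. Condition \eqref{Y} says precisely that $\widehat W=W$. It implies $\cF_R\leq\cF_L$ because $\Phi_R\leq\Phi_L$, and the converse follows by taking $Dg=G$.
\end{proof}

Part (i) concerns large strains. The next theorem shows that the discrepancy is already present at arbitrarily small ones. Let $J:=(e_1|e_2)$, so that the reference state is $(A,B,d)=(J,J,e_3)$. We write $A_1,A_2$ for the columns of $A$.

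\begin{theorem}\label{Twell}
Assume \eqref{SW}. Then:
\begin{itemize}
\item[(i)] $W_L(A,B,d)=0$ if and only if $A=B$, $A^\top A\leq\mathrm{Id}$, and $d=A_1\times A_2$.
\item[(ii)] $W_R(A,B,d)=0$ if and only if $A=B$ and $(A|d)\in SO(3)$.
\item[(iii)] $W_L-W_R$ takes positive and negative values in every neighbourhood of $(J,J,e_3)$.
\item[(iv)] Neither $\cF_L$ nor $\cF_R$ is sequentially lower semicontinuous under weak-$*$ convergence of $g$ in $BV$ and weak convergence of $(G,d)$ in $L^p$.
\end{itemize}
\end{theorem}

Thus the left-hand membrane wrinkles at no cost, like a classical membrane \cite{LDR95}, while the right-hand one does not.

The proof uses Zhang's truncation lemma \cite{Z}, in the form stated in \cite{Mu}: if $\varphi_n\in W^{1,1}_{\rm loc}(\R^N;\R^3)$ and $\int_{\R^N}(|\nabla\varphi_n|-K)^+dx\to0$ for some $K$, then there are uniformly Lipschitz maps $\psi_n$ with $|\{\psi_n\neq\varphi_n\}|\to0$.

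\begin{lemma}\label{minors}
\begin{itemize}
\item[(i)] Let $\varphi_n\in C_c^\infty(Q;\R^3)$, let $(Z_n)$ be bounded in $L^\infty$, and suppose that $A+\nabla\varphi_n-Z_n\to0$ in $L^1(Q)$. Then $\int_QP(Z_n)\,dx\to P(A)$ for every minor $P$.
\item[(ii)] Let $V\geq0$ be continuous, with $V(y)\geq c_0|y|-C$. Then $V^{**}>0$ outside the convex hull of $V^{-1}(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Extend $\varphi_n$ by zero and take $\psi_n$ from Zhang's lemma. Every subsequence of $(\psi_n)$ has a further subsequence converging weakly-$*$ in $W^{1,\infty}_{\rm loc}$ to a map $\psi$ that vanishes outside $Q$. The fields $A+\nabla\psi_n-Z_n$ are bounded and tend to zero in measure on $Q$. Minors are weakly continuous null Lagrangians, so along this subsequence $\int_QP(Z_n)\,dx\to\int_QP(A+\nabla\psi)\,dx=P(A)$.

(ii) Given $y_0$ outside the hull, choose an affine function $\ell$ that is positive at $y_0$ and negative on the compact, possibly empty, set $V^{-1}(0)$. On $\{\ell\geq0\}$ the quotient $V(y)/(1+|y|)$ has a positive infimum. Hence $V\geq\kappa\ell$ everywhere for some $\kappa>0$.
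\end{proof}

\begin{proof}[Proof of Theorem \ref{Twell}]
By \eqref{SW}, the functions $\Phi,\Phi_L,\Phi_R$ are at least $c_0|\cdot|$. So $W_L$ and $W_R$ can vanish only if $A=B$. Also, for every $\delta>0$,
\begin{equation}\label{dist}
\dist(F,SO(3))\leq\delta+C_\delta W(F),\qquad\dist((A|d),SO(3))\leq\delta+C_\delta\widehat W(A,d).
\end{equation}
The second estimate follows from the first by the triangle inequality.

(i) By \eqref{diag} we must find the zeros of $W_{2d}$. Suppose that $W_{2d}(A,d)=0$, and let $(\varphi_n,\zeta_n)$ be a minimizing sequence in $C_c^\infty\times L^\infty$. By \eqref{dist} there are measurable $R_n\colon Q\to SO(3)$ with $(A+\nabla\varphi_n|d+\zeta_n)-R_n\to0$ in $L^1$. Hence $(A|d)=\lim_n\int_QR_n\,dx$, which gives $A^\top A\leq\mathrm{Id}$. Since $R_ne_3=R_ne_1\times R_ne_2$, Lemma \ref{minors}(i) gives $d=A_1\times A_2$.

Conversely, if $A^\top A\leq\mathrm{Id}$, write $A=s_1a_1\otimes\eta_1+s_2a_2\otimes\eta_2$ with orthonormal pairs $(a_i)$, $(\eta_i)$ and $|s_i|\leq1$. Then $A_1\times A_2=s_1s_2\det(\eta_1|\eta_2)\,a_1\times a_2$. By Lemma \ref{upper}(ii), $W_{2d}(A,A_1\times A_2)$ is convex in each $s_i$ separately. It vanishes when $|s_1|=|s_2|=1$, and hence on all of $[-1,1]^2$.

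(ii) Suppose that $H(X,F)=0$. Then $X=F$, because $H(X,F)\geq\Phi(X-F)$. By \eqref{dist} and the lower bound on $\Phi$, there are $\varphi_n\in C_c^\infty$ and rotation fields $R_n$ with $F+\nabla\varphi_n-R_n\to0$ in $L^1$. Lemma \ref{minors}(i) gives $\operatorname{cof}F=F$ and $\det F=1$, so $F\in SO(3)$.

Now fix $B$ and let $V:=W_{SD}(\cdot,B,\cdot)$. By what we have just shown, $V$ has no zero unless $B^\top B=\mathrm{Id}$, and in that case its only zero is $(B,B_1\times B_2)$. By \eqref{SD2}, Lemma \ref{minors}(ii) applies to $V$. Since $V^{**}\leq W_R(\cdot,B,\cdot)\leq V$, the claim follows.

(iii) Let $\tau\in(0,1)$. By (i) and (ii), $W_L=0<W_R$ at the state
\begin{equation}\label{wrinkle}
A=B=((1-\tau)e_1|e_2),\qquad d=(1-\tau)e_3 .
\end{equation}
For the other sign, let $R:=(e_3|-e_2|e_1)\in SO(3)$ and take
\begin{equation}\label{layer}
A=J,\qquad(B|d)=(1-\tau)\mathrm{Id}+\tau R .
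\end{equation}
Then $J-B=\tau(J-R_\alpha)$ and $B_1\cdot d=2\tau(1-\tau)\neq0$. By (i), the zeros of $W_{2d}(\cdot,d)$ lie in the subspace of matrices whose columns are orthogonal to $d$, and $B$ is not in this subspace. Moreover $W_{2d}(\cdot,d)\geq c_0|\cdot|-C$, since the same holds for $\widehat W$. Lemma \ref{minors}(ii) therefore gives $[W_{2d}(\cdot,d)]^{**}(B)>0$. By \eqref{bR} and \eqref{bL},
\begin{equation}\label{strict}
W_R(J,B,d)\leq\tau\Phi_R(J-R_\alpha)\leq\tau\Phi_L(J-R_\alpha)<W_L(J,B,d).
\end{equation}
Both states tend to $(J,J,e_3)$ as $\tau\to0$.

(iv) Keep $g(x)=Jx$, and let $(G_n|d_n)$ alternate between $\mathrm{Id}$ and $R$ on finer and finer strips, with proportions $1-\tau$ and $\tau$. The weak limit is the state \eqref{layer}. By \eqref{bL}, $\limsup_n\cF_L(g,G_n,d_n)\leq\tau\Phi_L(J-R_\alpha)|\omega|$. By \eqref{strict} this is less than the energy of the limit.

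For $\cF_R$, take $g_n(x):=((1-\tau)x_1,x_2,s_n(x_1))$, where $s_n\to0$ uniformly and $s_n$ is a sawtooth with slopes $\pm\sqrt{1-(1-\tau)^2}$. Put $G_n:=\nabla g_n$ and $d_n:=(1-\tau)e_3-s_n'e_1$. Then $(G_n|d_n)\in SO(3)$ a.e., so $\cF_R(g_n,G_n,d_n)=0$. The weak limit is the state \eqref{wrinkle}, where $W_R>0$.
\end{proof}

\paragraph{\textbf{Purely interfacial energies}}
When $W=0$, Theorem \ref{Tcomp} shows that $\cF_R\leq\cF_L$, with equality exactly when $\Phi_L=\Phi_R$.
For $h=|\lambda\cdot\nu|$ one has $\Phi=|\operatorname{tr}|$ and $\Phi_L(M)=|M_{11}+M_{22}|$, because traceless matrices are sums of dyads $\lambda\otimes\nu$ with $\lambda\perp\nu$. This recovers the example of \cite{CMMO}.
If $h(\lambda,(\eta,0))\leq h(\lambda,(\eta,t))$ for all $\lambda,\eta,t$, as for $h=|\lambda||\nu|$, then projecting the normals shows that $\Phi_0=\Phi_R=\Phi_L$.
Anisotropy, however, can separate the two paths.

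\begin{proposition}\label{P43}
Let $W=0$ and $h(\lambda,\nu)=\|\lambda\|_a\|\nu\|_b$ for two norms on $\R^3$. Then $\Phi_L$ and $\Phi_R$ agree on rank-one matrices, and $\cF_R\leq\cF_L\leq\frac43\cF_R$. The constant $\frac43$ is optimal.
\end{proposition}

\begin{proof}
Testing a decomposition of $\lambda\otimes\nu$ with the product of two norming functionals gives $\Phi(\lambda\otimes\nu)=h(\lambda,\nu)$. This proves the first assertion.

By Bohnenblust's theorem \cite{Bo}, every hyperplane through the origin in a real $n$-dimensional normed space is the range of a projection of norm at most $2-2/n$. Let $P$ be such a projection onto $\{\nu_3=0\}$ for $\|\cdot\|_b$. If $(M|0)=\sum_i\lambda_i\otimes\nu_i$, then also $(M|0)=\sum_i\lambda_i\otimes P\nu_i$. Hence $\Phi_L\leq\frac43\Phi_R$.

For optimality, let $\eta_1,\eta_2,\eta_3\in\mathbb S^1$ have sum zero, and put $\lambda_i:=(\eta_i,0)$ and $\nu_i:=(\eta_i,1)$. Let the unit balls of $\|\cdot\|_a$ and $\|\cdot\|_b$ be the convex hulls of $\{\pm\lambda_i,\pm e_3\}$ and of $\{\pm\nu_i\}$, respectively. Since $\sum_i\lambda_i\otimes\nu_i=\frac32(J|0)$, we have $\Phi_R(J)\leq2$.

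On the other hand, $(\eta,0)=\frac23\sum_i(\eta\cdot\eta_i)\nu_i$, and the three coefficients have sum zero. Therefore
\[
\|(\eta,0)\|_b=\tfrac23\sum_i|\eta\cdot\eta_i|=\tfrac43\max_i|\eta\cdot\eta_i| .
\]
It follows that $h(\lambda,(\eta,0))\geq\frac43\lambda_\alpha\cdot\eta$. Taking traces gives $\Phi_L(J)\geq\frac83$.
\end{proof}

\section{One-step approaches}\label{one}

\subsection{The unconstrained limit}
For $u\in SBV(\Omega;\R^3)$, define a measure on $\omega$ by
\[
m_\eps(u)(\omega'):=\eps^{-1}D^s_3u(\omega'\times I).
\]
It records the slips and separations across the thickness, and it vanishes under the constraint $\nu_3=0$.

Given a finite $\R^3$-valued measure $m$ on $\omega$, let $\cF_*(g,m,G,d)$ be the infimum of $\liminf_nE_{\eps_n}(u_n)$ over all $u_n\in SBV(\Omega;\R^3)$ such that
\begin{equation}\label{conv*}
u_n\to g\text{ in }L^1(\Omega),\qquad\av{\nabla_{\eps_n}u_n}\wto(G|d)\text{ in }L^p(\omega),\qquad m_{\eps_n}(u_n)\wsto m .
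\end{equation}
Under $(H)$ and for a Lipschitz domain $\omega$, compactness in $BV$ shows that every sequence with bounded energy and zero mean has a subsequence that converges in this sense.

\begin{theorem}\label{Tstar}
One has
\[
\cF_*(g,m,G,d)=\int_\omega W_*(\nabla g,m^a,(G|d))\,dx+\int_\omega\Phi(D^sg|m^s).
\]
This functional is sequentially lower semicontinuous under $L^1$ convergence of $g$, weak-$*$ convergence of $m$, and weak $L^p$ convergence of $(G,d)$. Moreover, $\cF_*(g,0,G,d)\leq\cF_R(g,G,d)$, with equality if $W$ is convex.
\end{theorem}

Write $f(A,c,F):=W(F)+\Phi(A-F_\alpha|c)$. We first show how to lift planar fields to $\Omega$.

\begin{lemma}\label{lift}
Let $v_n\in W^{1,1}(\omega;\R^3)$, $c_n\in L^1(\omega;\R^3)$, and $Z_n\in L^p(\omega;\R^{3\times3})$. After slowing down, there are $u_n\in SBV(\Omega;\R^3)$ such that $\nabla_{\eps_n}u_n=Z_n$, both $u_n-v_n$ and $m_{\eps_n}(u_n)-c_n$ tend to zero in $L^1$, and
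\[
E_{\eps_n}(u_n)\leq\int_\omega f(\nabla v_n,c_n,Z_n)\,dx+o(1).
\]
\end{lemma}

\begin{proof}
Choose $b_n\in C_c^\infty(\omega;\R^3)$ with $\|b_n-Z_ne_3-c_n\|_1\to0$, and slow down so that $\eps_n\|b_n\|_{C^1}\to0$. Apply Lemma \ref{stair} on $\Omega_{\eps_n}$ with $k=h$, $u=v_n+x_3b_n$, $Z=Z_n$, and $\delta=\eps_n^2$. Let $u_n$ be the resulting map, rescaled to $\Omega$. Its surface energy is at most
\[
\int_\Omega\Phi\big(\nabla v_n+\eps_nx_3\nabla b_n-(Z_n)_\alpha\,\big|\,b_n-Z_ne_3\big)\,dx+\eps_n .
\]
By \eqref{zero}, $m_{\eps_n}(u_n)=b_n-Z_ne_3$. The claims follow because $\Phi$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tstar}]
\emph{Step 1 (upper bound).} The function $f$ is uniformly Lipschitz in $c$, so Lemma \ref{upper} applies with $\xi=\nabla g$ and $z=(m^a,(G|d))$. It provides $\varphi_n$ and $(\gamma_n,\zeta_n)$. Put $Z_n:=(G|d)+\zeta_n$.

Apply Lemma \ref{smooth} to $g+\varphi_n$, $(Z_n)_\alpha$, and $m+\gamma_n$, with $\Psi=\Phi$ and error $1/n$. We obtain $v_n\to g$ in $L^1$ and $c_n\wsto m$ with
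\[
\int_\omega f(\nabla v_n,c_n,Z_n)\,dx\leq\int_\omega W_*(\nabla g,m^a,(G|d))\,dx+\int_\omega\Phi(D^sg|m^s)+\delta+\frac1n .
\]
Lemma \ref{lift} now gives the upper bound.

\emph{Step 2 (lower bound).} Let $(u_n)$ satisfy \eqref{conv*}. Apply Lemma \ref{smooth} to $u_n$ with $Z=\nabla u_n$, $\Psi(X)=\Phi(X_\alpha|X_3/\eps_n)$, and error $1/n$. Call the result $v_n$, and put $c_n:=\eps_n^{-1}(\nabla_3v_n-\nabla_3u_n)$. Then
\[
\int_\Omega f(\nabla_\alpha v_n,c_n,\nabla_{\eps_n}u_n)\,dx\leq E_{\eps_n}(u_n)+1/n,
\]
and $\av{c_n}=m_{\eps_n}(u_n)$ by \eqref{zero}. Lemma \ref{lower}, with the minorant $\Phi(A-F_\alpha|c)$, gives the lower bound. This step uses the last two convergences in \eqref{conv*} only in the sense of distributions.

\emph{Step 3 (lower semicontinuity).} Let $(g_j,m_j,G_j,d_j)$ converge to $(g,m,G,d)$. By the Arzel\`a--Ascoli theorem, weak-$*$ convergence of measures implies convergence in the dual norm of $(C_c^1(\omega),\|\cdot\|_{C^1})$. So we can select $\eps_j'\leq1/j$ and $u_j$ with
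\[
E_{\eps_j'}(u_j)\leq\cF_*(g_j,m_j,G_j,d_j)+1/j,\qquad\|u_j-g_j\|_1\leq1/j,
\]
such that $\av{\nabla_{\eps_j'}u_j}-(G_j|d_j)$ and $m_{\eps_j'}(u_j)-m_j$ have dual norm at most $1/j$. Apply Step 2 to $(u_j)$ and $(\eps_j')$.

\emph{Step 4 (comparison).} Let $F=(B|d)$, and let $(\varphi,\zeta)\in C_c^\infty\times L^\infty$ be a test pair for $H((A|d),F)$. Its energy is
\[
\int_{I^3}f(A+\nabla_\alpha\varphi,\ \nabla_3\varphi-\zeta_3,\ F+\zeta)\,dx .
\]
Use the definition of $W_*$ on each horizontal slice, and then its convexity in $(c,F)$. Since $\nabla_3\varphi$ and $\zeta$ have zero mean, the energy is at least $W_*(A,0,F)$. Thus $W_{SD}(A,B,d)\geq W_*(A,0,(B|d))$.

By Lemma \ref{upper}(ii) the right-hand side is unchanged by $\cQ_d$, so it is also a lower bound for $W_R$. The singular terms of the two functionals coincide. Finally, if $W$ is convex then $W_*=f$, and equality follows from Theorem \ref{Tcomp}(iii).
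\end{proof}

\subsection{The Matias--Santos relaxation}
Following \cite{MS}, let $\cI(g,G,d)$ be the infimum of $\liminf_nE_{\eps_n}(u_n)$ over all $u_n\in SBV(\Omega;\R^3)$ with $\nabla u_n\in SBV$, such that $u_n\to g$ and $\nabla_{\eps_n}u_n\to(G|d)$ strongly in $L^1(\Omega)$.

The energies of \cite{MS} also contain second-order terms. As in \cite[Section 6]{CMMO}, we omit them so that all the procedures start from the same energy. The conjecture of \cite{CMMO} then reads
\begin{equation}\label{conj}
\cI\leq\cF_L\qquad\text{and}\qquad\cI\leq\cF_R .
\end{equation}

\begin{theorem}\label{TMS}
One has
\[
\cI(g,G,d)=\int_\omega W(G|d)\,dx+\int_\omega\Phi_0(Dg-G).
\]
Moreover:
\begin{itemize}
\item[(i)] The inequality $\cI\leq\cF_L$ implies \eqref{Y}. It fails under $(H)$ and under \eqref{SW}.
\item[(ii)] If $W$ is convex and satisfies \eqref{Y}, in particular if $W=0$, then $\cI\leq\cF_R\leq\cF_L$.
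\item[(iii)] If $\Phi_0=\Phi_R$, then \eqref{conj} holds if and only if $W$ is convex and satisfies \eqref{Y}.
\item[(iv)] $\cI=\cF_L=\cF_R$ if and only if $W$ is convex, \eqref{Y} holds, and $\Phi_0=\Phi_L$.
\end{itemize}
\end{theorem}

\begin{proof}
For the upper bound, choose $Z_n\in C_c^\infty(\omega)$ with $Z_n\to(G|d)$ in $L^p$. Lemma \ref{smooth} gives $v_n\to g$ such that $M_n:=\nabla v_n-(Z_n)_\alpha$ satisfies
\[
\int_\omega\Phi_0(M_n)\,dx\leq\int_\omega\Phi_0(Dg-G)+o(1).
\]
Approximating $M_n$ by step functions, we find step functions $c_n$ with $\int_\omega\Phi(M_n|c_n)\,dx\leq\int_\omega\Phi_0(M_n)\,dx+1/n$. The maps given by Lemma \ref{lift} have smooth approximate gradients, so they are competitors with the required energy.

For the lower bound, the bulk term is handled by Fatou's lemma. The surface energy is at least $\int_\Omega\Phi_0(D^s_\alpha u_n)$. Take a smoothing for $X\mapsto\Phi_0(X_\alpha)$, and apply Lemma \ref{lower} to the convex function $\Phi_0(A-B)$ with $z_n=\nabla_\alpha u_n$. This proves the formula.

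(i) At $A=B$, the inequality and \eqref{bL} give $W\leq\widehat W$, which is \eqref{Y}. This is incompatible with superlinear growth. Under \eqref{SW}, the state \eqref{wrinkle} has $W_L=0<W(B|d)$.

(ii) This follows from Theorem \ref{Tcomp}(iii) and $\Phi_0\leq\Phi_R$.

(iii) By (i) and (ii), it remains to show that $\cI\leq\cF_R$ forces $W$ to be convex. Let $M$ be a point of differentiability of $\Phi_R$, and let $(B|d)=\sum_i\tau_iF^i$ be a convex combination. Taking $A=B+tM$ in \eqref{bR} gives
\[
W(B|d)\leq\sum_i\tau_i\big(W(F^i)+\Phi_R(tM+B-F^i_\alpha)-\Phi_R(tM)\big).
\]
As $t\to\infty$, the differences of $\Phi_R$ tend to $\nabla\Phi_R(M):(B-F^i_\alpha)$. The weighted sum of these limits is zero, so $W(B|d)\leq\sum_i\tau_iW(F^i)$.

(iv) If $\cI=\cF_L$, comparing the densities at $(tM,0,0)$ as $t\to\infty$ gives $\Phi_0=\Phi_L$. Hence $\Phi_0=\Phi_R$, and (iii) applies. The converse follows from the explicit formulas.
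\end{proof}

Adding nonnegative second-order terms to $E_\eps$ can only increase $\cI$, so it cannot restore \eqref{conj} in the cases covered by (i). These cases include $W=\dist(\cdot,SO(3))$, which has linear growth as in \cite{MS}.

\section{Conclusions}\label{concl}

Formulas \eqref{densL} and \eqref{densR} show three reasons why the order of the two relaxations matters.
First, the initial step of the left-hand path does not record $G$. It can therefore exchange elastic strain for slip, which replaces $W$ by $\widehat W$.
Second, the initial step of the right-hand path can combine inclined jumps into an in-plane disarrangement, which replaces $\Phi_L$ by $\Phi_R$.
Third, each final step freezes one of the fields $G$ and $d$, and for nonconvex $W$ this can destroy lower semicontinuity.
The functional $\cF_*$ relaxes all the fields together and is lower semicontinuous, which makes it the natural candidate for minimization problems.

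Our results decide whether $\cF_L=\cF_R$ for all energies satisfying $(H)$, for all convex $W$, and for all single-well materials. We do not have a complete criterion for the remaining nonconvex densities allowed by $(A_1)$. The homogeneity of $h$ is used throughout, so cohesive densities such as those of \cite{DF} would require further arguments.

\end{document}
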